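# The Statistical Cost of a Sensitivity Intervention: Minimax Rates in Persona-Trained Monte Carlo and the Zeros of the Zeta Function

Claude

*Autonomous unpublished manuscript*

## Abstract

In Persona-Trained Monte Carlo, traders with news sensitivities $\eta\sim Q$ generate the impact curve $A(z)=\mathbb E_Q\tanh(\eta z)$. The curve identifies $Q$, and hence the mean response after every sensitivity is raised by $\tau$. We ask how accurately this counterfactual can be estimated from $n$ news events when $Q$ is nonparametric.

Let news magnitudes have tail index $\nu$. For bounded sensitivities, the minimax error has exact order $(\log n)^{1/4}n^{-1/2}$ if $\nu<4$, $(\log n)^{1/2}n^{-1/2}$ if $\nu=4$, and $n^{-2/\nu}$ if $\nu>4$. The first of the three upper bounds uses the Riemann hypothesis. For bounded news, no polynomial rate is possible.

If the bound on sensitivities is weakened to any moment condition, the answer depends on individual zeros of $\zeta$. For $\nu\le4$ and interventions above an explicit size, the minimax error is at least of order $(\log n)n^{-1/2}$. It has exactly this order if and only if all nontrivial zeros lie on the critical line, are simple, and satisfy the Gonek–Hejhal bound $\sum_{0<\gamma\le K}|\zeta'(\rho)|^{-2}=O(K)$. With $\operatorname{erf}$ in place of $\tanh$ and $\nu<4$, the rate is $n^{-1/2}$.

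## 1. Introduction

Ishbulatov (2026) studies a market simulator in which a trader of sensitivity $\eta$ responds to news of size $z$ with mean order flow $g(\eta z)$. The architecture fixes $g=\tanh$. The case for the simulator over reduced-form forecasting rests on the interventional target

$$T(Q)=\mathbb E_Q\,g\big((\eta+\tau)z_0\big).$$

If $g$ is unknown, event-study data do not determine $T$ (Theorem 10 there). If $g$ is known and $Q$ belongs to a correct two-parameter family, a plug-in estimator is consistent (Corollary 10.1 there). The positive result thus assumes two things, although identification needs only the first. This paper measures what knowledge of $g$ achieves alone.

*First, how fast can the intervention be learned when sensitivities are bounded?* Theorem 1 gives the exact minimax order for power-law news. There is a transition at tail index four. Below it, dropping the parametric family costs only a factor $(\log n)^{1/4}$. With the compactly supported news assumed in the source, the error decays more slowly than every power of $n$ (Corollary 1.1).

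*Second, does the bound on sensitivities matter?* Replace it by a bound on the variance, or on any other moment. Each zero of $\zeta$ on the critical line then supplies a perturbation of $Q$ that moves the target and barely moves the curve. Theorem 2 shows that these perturbations together cost at least a factor $\log n$. The statement that they cost no more is equivalent to the Riemann hypothesis together with the Gonek–Hejhal bound.

*Third, is this a property of the intervention or of the architecture?* The logarithms below tail index four come from the architecture. For $g=\operatorname{erf}$, which also satisfies the source's assumptions, there is an unbiased root-$n$ estimator (Proposition 6).

| News tail | Bounded sensitivities | Moment condition, or no condition |
|---|---|---|
| $\nu<4$ | $(\log n)^{1/4}/\sqrt n$ † | $(\log n)/\sqrt n$ ‡ |
| $\nu=4$ | $(\log n)^{1/2}/\sqrt n$ | $(\log n)/\sqrt n$ ‡ |
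| $\nu>4$ | $n^{-2/\nu}$ | $n^{-2/\nu}$ † |

**What each result depends on.**

- (a) Every lower bound in the table holds without any hypothesis on $\zeta$. Those marked ‡ require $\tau z_0\ge\frac12\log2$.
- (b) The upper bounds marked † use the Riemann hypothesis. A proof has been announced by L. Alpöge, and Caprio (2026) reports that its Lean formalization was certified in November 2026. We have not examined that proof, so we label every use.
- (c) The upper bounds marked ‡ are proved to be *equivalent* to the Riemann hypothesis together with the Gonek–Hejhal bound. To our knowledge the latter is open.

## 2. Related work

**Random coefficients.** With binary responses, our model is a logit with a random slope. Fox, Kim, Ryan and Bajari (2012) prove nonparametric identification for mixed logits. Escanciano (2020), using the criterion of van der Vaart (1991), shows that distribution functions and quantiles of the coefficient have infinite efficiency bounds. That argument exploits a discontinuity of the integrand and gives no rate. Our integrand is bounded and real-analytic. That regressor tails can determine a rate is familiar from Khan and Tamer (2010).

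**Multiplicative deconvolution.** Mellin inversion with a spectral cutoff is developed by Belomestny and Goldenshluger (2017) for densities, and by Brenner Miguel, Comte and Johannes (2021) for linear functionals. They work over smoothness classes, whereas our $Q$ may be discrete. Our lower bounds use the two-point method in the form of Donoho and Liu (1991). One of them uses moment matching, as in Lepski, Nemirovski and Spokoiny (1999).

**The logistic kernel and $\zeta$.** The link is due to Salem (1953), who characterized zero-free lines of $\zeta$ by completeness of dilates of a logistic kernel. The closest statistical work is Caprio (2026). It builds from Salem's idea an experiment in which uniform *consistency* for a counterfactual is equivalent to the Riemann hypothesis, because an off-line zero would destroy identification. Our Proposition 4 is a quantitative form of that mechanism. Our main results concern sharp rates in an existing model, and they depend on the zeros that lie *on* the line. Attaching a test function to each critical zero is an idea from lower bounds in the Nyman–Beurling problem (Báez-Duarte, Balazard, Landreau and Saias, 2000; Burnol, 2002).

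**Negative moments.** Gonek (1989) and Hejhal (1989) conjectured the orders of the discrete moments of $\zeta'(\rho)$. For the negative second moment, the lower bound is known under the Riemann hypothesis (Gonek, 1989; Milinovich and Ng, 2011). Bui, Florea and Milinovich (2023) obtain conditional upper bounds over subfamilies of zeros. We know of no earlier statistical equivalent of the conjectured upper bound.

## 3. Formal setup

### 3.1 The experiment

For a finite signed or complex measure $\Delta$ on $[0,\infty)$, write $A_\Delta(z)=\int\tanh(\eta z)\,\Delta(d\eta)$. Since the curve is odd, we take news magnitudes to be positive.

- **(O)** *(Observations.)* The pairs $(z_i,Y_i)$, $i\le n$, are i.i.d. with $\mathbb E[Y_i\mid z_i]=A_Q(z_i)$. Either $Y_i$ is conditionally Gaussian with a fixed positive variance, or $Y_i\in\{-1,1\}$.
- **(D)** *(Design.)* The $z_i$ have a known density $\lambda$ on $(0,\infty)$ with $\lambda(z)\asymp(1+z)^{-1-\nu}$, where $\nu>0$.

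Both are in force unless stated otherwise. Fix $\bar\eta,B>0$. Let $\mathcal Q_\infty$ be the probability measures on $[0,\bar\eta]$, which is the support condition of the source. For $0<p<\infty$, let $\mathcal Q_p$ be those on $[0,\infty)$ with $\mathbb E_Q\eta^p\le B$. Let $\mathcal Q_0$ be all probability measures on $[0,\infty)$. The minimax risk is

$$R_n(p)=\inf_{\widehat T}\ \sup_{Q\in\mathcal Q_p}\mathbb E_Q|\widehat T-T(Q)|.$$

Constants in $\ll$, $\gg$ and $\asymp$ may depend on the model parameters but never on $n$, which is taken large.

Rescaling $\eta$ and $z$ changes only these constants, so we set $z_0=1$. Let $a>0$ denote the original product $\tau z_0$, and let $q=e^{-2a}$. Then $T(Q)=\tanh a+Q(f)$, where $\Delta(f)$ means $\int f\,d\Delta$ and

$$f(\eta)=\tanh(\eta+a)-\tanh a=2\sum_{k\ge1}(-1)^{k-1}q^k\,(1-e^{-2k\eta}).\tag{1}$$

### 3.2 Mellin transforms and the zeta function

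Write $s=\sigma+it$ and define

$$L_q(s)=\sum_{k\ge1}\frac{(-1)^{k-1}q^k}{k^s},\qquad F(s)=-2^{1-s}\Gamma(s)L_q(s),\qquad G(s)=-2^{1-s}\Gamma(s)(1-2^{1-s})\zeta(s).$$

The function $L_q$ is entire, and both $L_q$ and $L_q'$ are bounded on vertical strips. Termwise integration gives $\int_0^\infty f(x)x^{s-1}dx=F(s)$ for $-1<\sigma<0$. For $\sigma>0$,

$$\int_0^\infty(\tanh(x+a)-1)x^{s-1}dx=F(s),\qquad\int_0^\infty(\tanh x-1)x^{s-1}dx=G(s).\tag{2}$$

If $a\ge\frac12\log2$, then $q\le\frac12$ and

$$|L_q(s)|\ge q-2^{-\sigma}\frac{q^2}{1-q}\ge q(1-2^{-\sigma})>0\qquad(\sigma>0).\tag{3}$$

Nontrivial zeros of $\zeta$ are written $\rho=\beta+i\gamma$. Put $J(K)=\sum_{0<\gamma\le K}|\zeta'(\rho)|^{-2}$, which is infinite if one of these zeros is multiple.

- **(RH)** Every nontrivial zero has $\beta=\frac12$.
- **(GH)** Every nontrivial zero is simple, and $J(K)\ll K$.

We use the following published facts. Numbered references are to Titchmarsh (1986).

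- **(Z1)** For $\sigma\ge1$, $1/\zeta(s)\ll\log^7(|t|+2)$ (§3.6).
- **(Z2)** There are $O(\log(|t|+2))$ zeros with $|\gamma-t|\le1$. For $-1\le\sigma\le2$ and $|t|\ge2$, $\log|\zeta(s)|=\sum_{|\gamma-t|\le1}\log|s-\rho|+O(\log|t|)$ (Theorems 9.2 and 9.6(B)).
- **(Z3)** Assume (RH) and fix $\varepsilon>0$. Then $1/\zeta(s)\ll(1+|t|)^\varepsilon$ for $\sigma\ge\frac12+\varepsilon$. Each interval $[K,K+2]$ with $K\ge2$ contains a height $t$ at which $1/\zeta(s)\ll K^\varepsilon$ for all $\frac12\le\sigma\le2$ (§14.2 and Theorem 14.16).
- **(Z4)** Under (RH), $J(K)\gg K$ for large $K$. For simple zeros this is due to Gonek (1989); see also Milinovich and Ng (2011). Otherwise it is trivial.

The convexity bound (§5.1) and Cauchy's estimate give $\zeta''(\frac12+it)\ll(1+|t|)^{1/3}$. Hence, at any zero on the critical line,

$$\big|\zeta(\tfrac12+it)-i\zeta'(\rho)(t-\gamma)\big|\ll(t-\gamma)^2\,(1+|t|+|\gamma|)^{1/3}.\tag{4}$$

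## 4. Estimator theory: inverting the impact curve

We seek a weight $h$ with $\int h(z)\tanh(\eta z)\,dz\approx f(\eta)$, and construct it through its sine transform. Let $\omega(x)=x/\sinh(\pi x/2)$, so that $0<\omega(x)\ll e^{-x}$. A classical integral gives

$$\tanh(\eta z)=\int_0^\infty\sin(\xi z)\,\omega(\xi/\eta)\,\frac{d\xi}{\xi},\tag{5}$$

with the convention $\omega(\xi/0)=0$. Expanding $1/\sinh$ in exponentials shows that, for $\sigma<0$,

$$\Omega(s):=\int_0^\infty x^{-s}\omega(x)\frac{dx}x=(\pi/2)^{s-1}(2-2^s)\,\Gamma(1-s)\,\zeta(1-s).$$

Set

$$U(s)=\frac{F(s)}{\Omega(s)}=-\frac{\pi^{1-s}\,\Gamma(s)\,L_q(s)}{(2-2^s)\,\Gamma(1-s)\,\zeta(1-s)}.$$

This function is regular at $0$. Its only singularities in $\sigma\le0$ are at most simple poles at $-1,-2,\dots$. Under (RH) the same is true in $\sigma<\frac12$. By Stirling's formula,

$$|U(s)|\ll(1+|t|)^{2\sigma-1}\,|\zeta(1-s)|^{-1}\tag{6}$$

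uniformly for $-3\le\sigma\le\frac12$, at distance at least $\frac18$ from the integers.

For $H\ge1$ define the entire cutoff $W_H(s)=\pi^{-1/2}\int_{-H}^He^{(s-iy)^2}dy$. The same expression over the whole line equals one. Gaussian tail bounds therefore give, for $H'\ge H$,

$$|W_H(s)|\le e^{\sigma^2-(|t|-H)_+^2},\qquad\max\big\{|1-W_H(s)|,\ |W_{H'}(s)-W_H(s)|\big\}\le e^{\sigma^2-(H-|t|)_+^2}.\tag{7}$$

Writing $\int_{(c)}$ for integration up the line $\sigma=c$, define the real function

$$u_H(\xi)=\frac1{2\pi i}\int_{(-1/2)}U(s)W_H(s)\,\xi^{-s}\,ds.$$

**Lemma 1 (Approximate inverse).** *The following hold uniformly in $H\ge1$.*

1. *For every $\eta\ge0$, $\big|f(\eta)-\int_0^\infty u_H(\xi)\,\omega(\xi/\eta)\,d\xi/\xi\big|\ll e^{-H}$.*
2. *We have $u_H(0+)=0$ and $u_H'''(\xi)\ll\xi^{-1/4}$ for $\xi\le1$. For $\xi\ge1$ and $0\le j\le3$, $u_H^{(j)}(\xi)\ll\xi^{7/4-j}$.*
3. *For $-\frac12\le\sigma\le0$, and under (RH) for $-\frac12\le\sigma<\frac12$,*
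$$\int_0^\infty u_H(\xi)^2\,\xi^{2\sigma-1}d\xi=\frac1{2\pi}\int_{\mathbb R}|U(s)W_H(s)|^2dt=:I_H(\sigma).$$
*In particular, $\int_0^Xu_H^2\le X^{1-2\sigma}I_H(\sigma)$.*

*Proof.* (1) Both terms vanish at $\eta=0$. For $\eta>0$, Fubini's theorem and Mellin inversion express the difference as

$$\frac1{2\pi i}\int_{(-1/2)}F(s)(1-W_H(s))\,\eta^{-s}ds.$$

On $\sigma=\pm\frac12$ we have $F(s)\ll e^{-3|t|/2}$ and, by (7), $1-W_H(s)\ll e^{|t|-H}$. This settles $\eta\le1$. For $\eta>1$, move the contour to $\sigma=\frac12$. The residue at $0$ is $O(e^{-H^2})$.

(2) Move the contour to $\sigma=-\frac74$ when $\xi\ge1$, and to $\sigma=-\frac{11}4$ when $\xi\le1$. The residues crossed are $c_1\xi$ and, in the second case, also $c_2\xi^2$. By (7), $c_1,c_2=O(1)$. On both lines $UW_H\ll(1+|t|)^{-9/2}$, so the remaining integral can be differentiated three times with the stated bounds.

(3) Move the contour to the given line, using (Z1) or (Z3) and the Gaussian decay of $W_H$. Then apply Plancherel's theorem in the variable $\log\xi$. ∎

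Fix a smooth $\chi:[0,\infty)\to[0,1]$ that equals $1$ on $[0,1]$ and $0$ on $[2,\infty)$. From now on $H=\log n$. For a tuning parameter $\Xi\ge1$, put

$$v(\xi)=u_H(\xi)\chi(\xi/\Xi),\qquad h(z)=\frac2\pi\int_0^\infty v(\xi)\sin(\xi z)\,d\xi,$$

$$\widehat T_n=\tanh a+\frac1n\sum_{i=1}^n\frac{h(z_i)}{\lambda(z_i)}\,Y_i\,\mathbf 1\{z_i\le n^{1/\nu}\}.$$

Let $r_n$ equal $n^{-1/2}$, $(\log n/n)^{1/2}$ or $n^{-2/\nu}$ according as $\nu<4$, $\nu=4$ or $\nu>4$.

**Proposition 1 (Error budget).** *Uniformly in $\Xi\ge1$ and $Q\in\mathcal Q_0$,*

$$\mathbb E_Q|\widehat T_n-T(Q)|\ll r_n+\Big(\frac1n\int_0^{2\Xi}u_H^2\Big)^{1/2}+\int\!\!\int_\Xi^\infty|u_H(\xi)|\,\omega(\xi/\eta)\,\frac{d\xi}\xi\,Q(d\eta).\tag{8}$$

*Proof.* By Lemma 1(2) and the Leibniz rule, $v'''(\xi)\ll\min(\xi^{-1/4},\xi^{-5/4})$. Thus $\int|v'''|\ll1$. Since $v$ has compact support and $v(0+)=0$, three integrations by parts give

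$$h(z)=\frac2{\pi z^3}\int_0^\infty v'''(\xi)(1-\cos\xi z)\,d\xi\ll z^{-3}.$$

Also $h$ is bounded, and $\int h^2=\frac2\pi\int v^2$. We have $\int z|h(z)|\,dz<\infty$ and $|\sin\xi z|\le\xi z$. So (5), Fubini's theorem and sine inversion yield

$$\int_0^\infty h(z)\tanh(\eta z)\,dz=\int_0^\infty v(\xi)\,\omega(\xi/\eta)\,\frac{d\xi}\xi.$$

The bias therefore has three sources. Truncation at $z=n^{1/\nu}$ costs $O(n^{-2/\nu})$. Replacing $u_H$ by $v$ costs at most the last term of (8). Lemma 1(1) costs $O(1/n)$.

Since $\mathbb E[Y^2\mid z]\ll1$, the variance is at most a constant times

$$\frac1n\int_0^1h^2+\frac1n\int_1^{n^{1/\nu}}z^{\nu-5}dz\ll\frac1n\int_0^{2\Xi}u_H^2+r_n^2.$$

Adding the bias and the standard deviation proves (8). ∎

## 5. Bounded sensitivities: the exact rate

### 5.1 A two-point bound

Write $\|\cdot\|_\lambda$ for the $L^2$ norm under the design. For $0<p<\infty$ let $\|\Delta\|=\int(1+\eta^p)\,d|\Delta|$. For $p\in\{0,\infty\}$ let $\|\Delta\|$ be the total variation. Write $\Delta^{(c)}$ for the image of $\Delta$ under $\eta\mapsto c\eta$.

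**Lemma 2 (Perturbations give lower bounds).** *Let $\Delta\ne0$ be a complex measure with $\|\Delta\|<\infty$, supported in $[0,\bar\eta]$ if $p=\infty$. For any design,*

$$R_n(p)\gg\frac{|\Delta(f)|}{\sqrt n\,\|A_\Delta\|_\lambda+\|\Delta\|},$$

*with a constant independent of $\Delta$.*

*Proof.* Multiply $\Delta$ by a unimodular constant so that $\Delta(f)\ge0$, and take the real part. This preserves the numerator and does not increase the denominator. So we may assume that $\Delta=\Delta^+-\Delta^-$ is real.

Let $\varepsilon$ be a small constant $c$ divided by the denominator. Let $Q_\pm$ be $\varepsilon\Delta^\pm$, completed to a probability measure by an atom at $0$. For $c\le\min(\frac12,B)$, both measures lie in $\mathcal Q_p$ and their curves take values in $[0,\frac12]$. The atom at $0$ contributes to neither $A$ nor $Q(f)$. Hence the curves differ by $\varepsilon A_\Delta$ and the targets by $\varepsilon\Delta(f)$.

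In either model of (O), the Kullback–Leibler divergence between the samples is $O(n\varepsilon^2\|A_\Delta\|_\lambda^2)=O(c^2)$. For small $c$, Pinsker's inequality bounds their total variation distance by $\frac12$. Le Cam's inequality gives $R_n(p)\ge\varepsilon|\Delta(f)|/4$. ∎

### 5.2 Two obstructions

The first obstruction comes from weakly reacting traders. Near $\eta=0$ the target depends on $\eta^2$, whereas the odd function $\tanh(\eta z)$ reveals only odd powers of $\eta$ until $z$ is large.

**Proposition 2 (Weak reactors).** *Consider any design with $\mathbb P(z>x)\ll x^{-\nu}$, and any $p\in[0,\infty]$. If $\nu\ge4$, then $R_n(p)\gg r_n$.*

*Proof.* Fix an integer $d\ge\nu$. Monomials are linearly independent, so there is a signed measure $\Delta_1$ on $[0,\bar\eta]$ whose moments of orders $1,3,\dots,2d-1$ vanish and whose second moment is one. Taylor expansion gives, for $x>0$ and $0<\varepsilon\le1$,

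$$A_{\Delta_1}(x)\ll\min(1,x^{2d+1}),\qquad\Delta_1^{(\varepsilon)}(f)=\tfrac12f''(0)\varepsilon^2+O(\varepsilon^3).$$

Here $f''(0)=-2\tanh a/\cosh^2a\ne0$.

For $\nu>4$, take $\Delta=\Delta_1^{(\varepsilon)}$ with $\varepsilon=n^{-1/\nu}$. The tail bound gives $\|A_\Delta\|_\lambda^2\ll\varepsilon^\nu=1/n$. Lemma 2 yields $R_n(p)\gg\varepsilon^2$.

For $\nu=4$, take $\Delta=\sum_{j=1}^N4^j\Delta_1^{(2^{-j})}$ with $N=\lfloor\frac14\log_2n\rfloor$. Then $|\Delta(f)|\gg N$ and $\|\Delta\|\ll\sqrt n$. Moreover,

$$A_\Delta(z)\ll\sum_{j\le N}4^j\min(1,2^{-3j}z^3)\ll\min(z,2^N)^2,$$

so $\|A_\Delta\|_\lambda^2\ll N$. Lemma 2 yields $R_n(p)\gg\sqrt{N/n}$. ∎

The second obstruction is present for every tail index. By (1), the target is a combination of point values of the Laplace transform of $Q$. We build a perturbation whose Laplace transform is a spike of width $(\log n)^{-1/2}$.

**Proposition 3 (The fourth root of the logarithm).** *For every $\nu>0$ and $a>0$, $R_n(\infty)\gg(\log n)^{1/4}n^{-1/2}$.*

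*Proof.* *Step 1: a spike.* Fix an integer $k_0\ge1$ with $q^{k_0}\le\frac12$. Put $b=2\bar\eta/3$ and $M=\lfloor\frac18\log n\rfloor$, so that $6^M\le n^{1/4}$. For $x\ge0$, define $\theta=\theta(x)\in[0,\pi/2)$ by $\cos^2\theta=e^{-bx/M}$, and let $\theta_0=\theta(k_0)$. Using the Fejér kernel $\mathcal F(\theta)=(\sin M\theta/(M\sin\theta))^2$, set

$$P(x)=\mathcal F(\theta-\theta_0)+\mathcal F(\theta+\theta_0)=\frac2M\sum_{|j|<M}\Big(1-\frac{|j|}M\Big)\cos(2j\theta_0)\cos(2j\theta).$$

The function $\cos2j\theta$ is a shifted Chebyshev polynomial of degree $|j|$ in $e^{-bx/M}$. The absolute values of its coefficients sum to at most $6^{|j|}$. Therefore

$$\ell(x):=e^{-bx}(1-e^{-bx})P(x)=\int e^{-2\eta x}\,\Delta_0(d\eta)$$

for a discrete signed measure $\Delta_0$ on $[\bar\eta/3,\bar\eta]$. It has $\|\Delta_0\|\le4n^{1/4}$ and total mass $\ell(0)=0$.

We next bound the width of the spike. The product of $\sin(\theta-\theta_0)$ and $\sin(\theta+\theta_0)$ is $\sin^2\theta-\sin^2\theta_0$, and each factor has modulus at most $\sin\theta+\sin\theta_0$. Hence each has modulus at least $|\sin\theta-\sin\theta_0|$. The increasing function $\sqrt M\sin\theta(x)=\sqrt{M(1-e^{-bx/M})}$ has derivative bounded below on $(0,k_0+1]$, uniformly in $M$. It follows that

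$$0\le P(x)\le2,\qquad P(x)\ll\frac1{M\min(1,|x-k_0|)^2}.$$

Thus $\int_0^\infty\ell^2\ll M^{-1/2}$. Also $P(x)\to0$ for $x\ne k_0$, while $P(k_0)=1+O(1/M)$.

*Step 2: an isometry.* Let $g_0(x)=8x/(\pi^2+4x^2)$. The partial fraction expansion of $\tanh$ and Möbius inversion give

$$\tanh x=\sum_{m\text{ odd}}\frac1m\,g_0(x/m),\qquad g_0(x)=\sum_{m\text{ odd}}\frac{\mu(m)}m\tanh(x/m).$$

The inversion is justified by absolute convergence, since $0\le g_0(x)\le x$ for $x\ge0$. Direct integration gives

$$\int_0^\infty g_0(\eta z)g_0(\eta'z)\,dz=\frac4{\eta+\eta'}=8\int_0^\infty e^{-2\eta x}e^{-2\eta'x}\,dx.$$

Consequently $z\mapsto\int g_0(\eta z)\,\Delta_0(d\eta)$ has squared $L^2(dz)$ norm $8\int\ell^2\ll M^{-1/2}$.

*Step 3: the perturbation.* Put $\kappa=\min(1,\nu/4)$, $X=n^{1/\kappa}$, and

$$\Delta=\sum_{m\le X,\ m\text{ odd}}\frac{\mu(m)}m\,\Delta_0^{(1/m)}.$$

This measure is supported in $[0,\bar\eta]$, and $\|\Delta\|\ll n^{1/4}\log n$. Since $\tanh x\le x^\kappa$,

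$$A_\Delta(z)=\int g_0(\eta z)\,\Delta_0(d\eta)+O(n^{1/4}X^{-\kappa}z^\kappa).$$

The density $\lambda$ is bounded and $2\kappa<\nu$, so $\|A_\Delta\|_\lambda\ll M^{-1/4}$.

*Step 4: the target.* By (1) and the vanishing mass of $\Delta_0$,

$$\Delta(f)=-2\sum_{m\le X,\ m\text{ odd}}\frac{\mu(m)}m\sum_{k\ge1}(-1)^{k-1}q^k\,\ell(k/m).$$

Because $|\ell(x)|\le2bx$, the terms are dominated by a constant times $kq^k/m^2$. Only those with $k=k_0m$ survive as $n\to\infty$. Writing $y=q^{k_0}$, we obtain

$$|\Delta(f)|\longrightarrow2e^{-bk_0}(1-e^{-bk_0})\,\Big|\sum_{m\text{ odd}}\frac{\mu(m)}m\,y^m\Big|.$$

The limit is positive, since for $y\le\frac12$ the first term of the sum exceeds all the others together. Lemma 2 now gives $R_n(\infty)\gg M^{1/4}n^{-1/2}$. ∎

### 5.3 The rate

**Theorem 1 (Minimax rate for bounded sensitivities).** *For all $\tau,z_0,\bar\eta>0$,*

$$R_n(\infty)\asymp\begin{cases}(\log n)^{1/4}\,n^{-1/2},&\nu<4,\\[2pt](\log n)^{1/2}\,n^{-1/2},&\nu=4,\\[2pt]n^{-2/\nu},&\nu>4,\end{cases}$$

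*where (RH) is assumed for the upper bound in the first case only. Without (RH), that case has the upper bound $O((\log n/n)^{1/2})$.*

*Proof.* The lower bounds are Propositions 2 and 3. For the upper bounds, take $\Xi=\bar\eta\log n$ and write $X=2\Xi$. By Lemma 1(2), the last term of (8) is

$$\ll\int_\Xi^\infty\xi^{3/4}e^{-\xi/\bar\eta}\,d\xi\ll\frac{\log n}n.$$

By (6) and (Z1), $I_H(0)\ll1$. Lemma 1(3) then gives $\int_0^Xu_H^2\ll X$. This proves every upper bound that does not use (RH).

Now assume (RH). It suffices to show $\int_0^Xu_H^2\ll X^{1/2}$. Put $K=X^{1/2}$, so that $1\le K\le H$ for large $n$, and split $u_H=u_K+(u_H-u_K)$.

For $u_K$, use the line $\sigma=\frac38$. By (6), (7), Lemma 3(1) of the appendix, and a dyadic decomposition,

$$I_K(\tfrac38)\ll\int_{\mathbb R}\frac{e^{-2(|t|-K)_+^2}}{(1+|t|)^{1/2}\,|\zeta(\frac58+it)|^2}\,dt\ll K^{1/2}.$$

Hence $\int_0^Xu_K^2\ll X^{1/4}K^{1/2}=X^{1/2}$.

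For the difference, Plancherel's theorem on $\sigma=-\frac12$ and (7) give

$$\int_0^X(u_H-u_K)^2\ll X^2\int_{\mathbb R}(1+|t|)^{-4}e^{-2(K-|t|)_+^2}\,dt\ll X^2K^{-3}=X^{1/2}.\qquad∎$$

**Corollary 1.1 (Bounded news).** *Replace (D) by any compactly supported design. Then $n^\varepsilon R_n(\infty)\to\infty$ for every $\varepsilon>0$.*

*Proof.* Proposition 2 applies with $\nu$ arbitrarily large. ∎

## 6. Unbounded sensitivities: the contribution of the zeros

In Propositions 4 and 5 we assume $0\le p<\infty$ and $a\ge\frac12\log2$. For a measure of total mass zero, we may subtract constants from the integrands of $A_\Delta$ and $\Delta(f)$, and so use (2).

**Proposition 4 (A zero off the line).** *If $\zeta$ has a zero $\rho$ with $0<\beta<\frac12$, then $R_n(p)\gg n^{-(p+\beta)/(2p+1)}$.*

*Proof.* The measure $\Delta_1=\rho\,\eta^{\rho-1}\mathbf 1_{(0,1)}(\eta)\,d\eta-\delta_1$ has total mass zero. For $x\ge1$, extend the $\eta$-integrals to infinity and apply (2):

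$$A_{\Delta_1}(x)=\rho x^{-\rho}G(\rho)+O(e^{-2x}),\qquad\Delta_1^{(x)}(f)=\rho x^{-\rho}F(\rho)+O(e^{-2x}).$$

Here $G(\rho)=0$, while $F(\rho)\ne0$ by (3). The curve $A_{\Delta_1}$ is also bounded. For $\Delta=\Delta_1^{(x)}$ and large $x$, we obtain

$$\|A_\Delta\|_\lambda\ll x^{-1/2},\qquad\|\Delta\|\ll x^p,\qquad|\Delta(f)|\gg x^{-\beta}.$$

Apply Lemma 2 with $x=n^{1/(2p+1)}$. ∎

Zeros on the line cause no polynomial loss, but their effects add. All zeros up to height of order $\log n$ can be used at once.

**Proposition 5 (Zeros on the line).** *Assume (RH), and let $M=(\log n)/(24p+44)$. Then*

$$n\,R_n(p)^2\gg M\min\{J(M),\,M^{6/5}\}.$$

*Proof.* *Step 1: a separated set of zeros.* Put $d_\rho=\max\{|\zeta'(\rho)|,M^{-3/5}\}$. If some zero with $0<\gamma\le M$ has $|\zeta'(\rho)|\le M^{-3/5}$, let $\mathcal Z$ consist of that zero alone. Otherwise let $\mathcal Z$ contain all zeros with $0<\gamma\le M$.

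In the second case, evaluating (4) at another zero shows that distinct ordinates differ by $\gg M^{-3/5-1/3}=M^{-14/15}$. So in both cases the ordinates in $\mathcal Z$ are $1/M$-separated for large $n$. Using the zero count in (Z2), the sum $S=\sum_{\rho\in\mathcal Z}d_\rho^{-2}$ satisfies

$$\min\{J(M),M^{6/5}\}\le S\ll M^3.$$

*Step 2: the perturbation.* Let $\psi(w)=(\sinh w/w)^6$, so that $|\psi(w)|\le e^{6|\operatorname{Re}w|}$. Define the entire functions

$$\Phi(s)=\sum_{\rho\in\mathcal Z}\frac{\psi(M(s-\rho))\,e^{(s-\rho)^2}}{d_\rho^2\,L_q(\rho)},\qquad D(s)=-\frac{\Phi(s)}{2^{1-s}\Gamma(s)}.$$

By (3), $|L_q(\rho)|\gg1$. Put

$$\varphi(\eta)=\frac1{2\pi i}\int_{(\sigma)}D(s)\,\eta^s\,ds,\qquad\Delta(d\eta)=\varphi(\eta)\,\frac{d\eta}\eta.$$

On vertical strips $1/\Gamma(s)\ll e^{2|t|}$. The Gaussian factors therefore make the integral converge and make it independent of $\sigma$. Choosing $\sigma=1$ and $\sigma=-p-1$ gives

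$$|\varphi(\eta)|\ll S\,e^{(6p+11)M}\min(\eta,\eta^{-p-1}).$$

Thus $\|\Delta\|\ll Sn^{1/4}$. Mellin inversion gives $\int\eta^{-s}\Delta(d\eta)=D(s)$, so the total mass is $D(0)=0$.

*Step 3: the target.* On the line $s=\frac12+it$, formula (2) and Mellin inversion give

$$\Delta(f)=\frac1{2\pi}\int F(s)D(s)\,dt=\frac1{2\pi}\int L_q(s)\Phi(s)\,dt.$$

In the term indexed by $\rho$, substitute $x=M(t-\gamma)$. Then $\psi(M(s-\rho))=(\sin x/x)^6$, and $L_q(s)e^{(s-\rho)^2}/L_q(\rho)=1+O(|x|/M)$ uniformly in $\rho$. Hence

$$\Delta(f)=\frac S{2\pi M}\Big(\int_{\mathbb R}\Big(\frac{\sin x}x\Big)^6dx+O(1/M)\Big),$$

and $|\Delta(f)|\gg S/M$.

*Step 4: the curve.* By (2), the Mellin transform of $A_\Delta$ on the critical line is $G(s)D(s)=(1-2^{1-s})\zeta(s)\Phi(s)$. With $x$ as above, (4) gives

$$|\zeta(s)|\ll\frac{d_\rho|x|}M+\frac{x^2(M+|x|)^{1/3}}{M^2}\ll\frac{d_\rho}M(1+|x|)^3.$$

The last step uses $M^{-2/3}\le d_\rho$. Therefore

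$$|\zeta(s)\Phi(s)|\ll\frac1M\sum_{\rho\in\mathcal Z}d_\rho^{-1}(1+M|t-\gamma|)^{-3}.$$

Separation gives $\sum_{\rho\in\mathcal Z}(1+M|t-\gamma|)^{-3}\ll1$. By Plancherel's theorem and the Cauchy–Schwarz inequality,

$$\|A_\Delta\|_\lambda^2\ll\int_0^\infty|A_\Delta|^2dz\ll\frac1{M^2}\sum_{\rho\in\mathcal Z}d_\rho^{-2}\int_{\mathbb R}\frac{dt}{(1+M|t-\gamma|)^3}\ll\frac S{M^3}.$$

*Step 5: conclusion.* Since $S\ll M^3$, we have $Sn^{1/4}\ll\sqrt{nS/M^3}$. Lemma 2 gives

$$R_n(p)\gg\frac{S/M}{\sqrt{nS/M^3}}=\sqrt{MS/n}.\qquad∎$$

**Theorem 2 (Minimax rate under a moment condition).** *Let $0\le p<\infty$.*

1. *Assume (RH). For all $\tau,z_0>0$, we have $R_n(p)\asymp n^{-2/\nu}$ if $\nu>4$, and $R_n(p)\le n^{-1/2}\exp\big(C(\log\log n)^2\big)$ if $\nu\le4$.*

*Now let $\nu\le4$ and $\tau z_0\ge\frac12\log2$, and assume nothing about $\zeta$.*

2. *We have $R_n(p)\gg(\log n)/\sqrt n$.*
3. *We have $R_n(p)=n^{-1/2+o(1)}$ if and only if (RH) holds.*
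4. *We have $R_n(p)\asymp(\log n)/\sqrt n$ if and only if (RH) and (GH) both hold.*

*Proof.* *Upper bounds.* Assume (RH). Take $\Xi=n^2$ and $\sigma=\frac12-1/H$, and write $I=I_H(\sigma)$. Lemma 1(3) and the Cauchy–Schwarz inequality give

$$\int_0^{2\Xi}u_H^2\le(2n^2)^{2/H}I\ll I,\qquad\int_\Xi^\infty|u_H|\frac{d\xi}\xi\ll\Xi^{-\sigma}I^{1/2}\ll\frac{I^{1/2}}n.$$

Since $\omega$ is bounded, Proposition 1 yields $R_n(p)\le R_n(0)\ll r_n+\sqrt{I/n}$. Define

$$V(K,\alpha)=\int_{-K}^K|\zeta(\tfrac12+\alpha+it)|^{-2}\,dt.$$

By (6) and (7),

$$I\ll\sum_{j\ge0}e^{-2j^2}\,V(H+j+1,\,1/H).$$

Lemma 3(2) bounds this by $\exp(C\log^2H)$. Together with Proposition 2, this proves (1). Under (GH), Lemma 3(3) gives $I\ll H^2$. Then $R_n(p)\ll(\log n)/\sqrt n$ for $\nu\le4$.

*Lower bounds.* If (RH) fails, the functional equation supplies a zero with $\beta<\frac12$. Proposition 4 then gives $R_n(p)\gg n^{-1/2+\delta}$ for some $\delta>0$. If (RH) holds, Proposition 5 and (Z4) give $nR_n(p)^2\gg(\log n)^2$. These two cases prove (2), and they complete (3) and the "if" part of (4).

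*Necessity in (4).* Suppose $R_n(p)\ll(\log n)/\sqrt n$. Then (RH) holds by Proposition 4. Proposition 5 gives $\min\{J(M),M^{6/5}\}\ll M$, and hence $J(M)\ll M$, along the sequence $M=(\log n)/(24p+44)$. Consecutive terms of this sequence have ratio tending to one, and $J$ is nondecreasing. So $J(K)\ll K$ for all $K$. In particular $J$ is finite, and every zero is simple. ∎

*Remark 1 (One estimator for all moment classes).* The estimator used in Theorem 2 does not depend on $p$ or $B$. Its definition involves $\zeta$ only on the line $\operatorname{Re}s=\frac32$. The zeros enter through its risk, and the lower bounds show that no other estimator avoids them.

*Remark 2 (Strength of the equivalence).* Ng (2004) showed that (RH) and (GH) imply the weak Mertens conjecture, $\int_1^X\big(x^{-1}\sum_{m\le x}\mu(m)\big)^2dx\ll\log X$. In the setting of Theorem 2(4), any estimator with worst-case error $O((\log n)/\sqrt n)$ would therefore establish that conjecture as well.

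## 7. Changing the response function

**Proposition 6 (Root-$n$ estimation for the error function).** *Replace $\tanh$ by $g=\operatorname{erf}$ in both the curve and the target, and let $\nu<4$. There is an unbiased estimator of $T(Q)$ with variance $O(1/n)$, uniformly over $\mathcal Q_0$.*

*Proof.* Let $\pi_a(y)=a\pi^{-1/2}y^{-3/2}e^{-a^2/y}$ be the Lévy density, so that $e^{-2ax}=\int_0^\infty e^{-x^2y}\pi_a(y)\,dy$ for $x\ge0$. Multiply by $\frac2{\sqrt\pi}e^{-a^2-x^2}$ and substitute $y=z^2-1$. This gives

$$g'(x+a)=\int_1^\infty z\,g'(xz)\,h(z)\,dz,\qquad h(z)=2e^{-a^2}\pi_a(z^2-1)\,\mathbf 1\{z>1\}.$$

Integrating over $0\le x\le\eta$ yields $g(\eta+a)-g(a)=\int g(\eta z)h(z)\,dz$. Thus $g(a)+n^{-1}\sum_iY_ih(z_i)/\lambda(z_i)$ is unbiased. The weight $h$ is bounded and $O(z^{-3})$, so $\int h^2/\lambda<\infty$ when $\nu<4$. ∎

## 8. Discussion and open problems

**What the results say about the simulator.** Knowing the response function identifies the intervention, but the attainable precision depends on extreme news. With bounded news, polynomial precision requires further restrictions on $Q$, such as the source's parametric family. With tail index below four, that family can be dropped at a very small cost.

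**Open problems.** (1) Our estimator uses the design density and the scale of order flow. We have not treated an estimated design or an unknown scale. (2) The restriction $\tau z_0\ge\frac12\log2$ enters only through (3). For smaller interventions, zeros of $L_q$ may lie near zeros of $\zeta$, and we do not know whether Theorem 2(2) and 2(4) persist. (3) Gonek's conjecture has the sharper form $J(K)\sim3K/\pi^3$. It would be interesting to know whether a weighted version of it determines a sharp minimax constant.

## 9. Conclusion

*For bounded sensitivities, the cost of the intervention is determined by the news tail.* Given the Riemann hypothesis, Theorem 1 fixes the minimax order for every tail index. It is never exactly $n^{-1/2}$.

*Under a moment condition and heavy-tailed news, the cost depends on the zeros of $\zeta$.* In the range of Theorem 2(4), the error is at least of order $(\log n)/\sqrt n$. It has that order exactly when the zeros are critical, simple, and obey the Gonek–Hejhal bound.

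## Appendix A. Mean squares of $1/\zeta$

The arguments here are standard, and are included to give the uniformity used above.

**Lemma 3.** *Assume (RH). For $K\ge2$ and $0<\alpha\le\frac18$:*

1. *$V(K,\frac18)\ll K$.*
2. *$V(K,\alpha)\le\exp\big(C\log K\log(1/\alpha)\big)$.*
3. *Under (GH), $V(K,\alpha)\ll K(K+1/\alpha)$.*

*Proof.* (1) For $s=\frac58+it$ with $|t|\le K$,

$$\sum_{m\ge1}\frac{\mu(m)}{m^s}e^{-m/K}=\frac1{2\pi i}\int_{(1)}\frac{\Gamma(w)K^w}{\zeta(s+w)}\,dw=\frac1{\zeta(s)}+O(1).$$

The second equality follows by moving the contour to $\operatorname{Re}w=-\frac1{16}$ and using (Z3) with $\varepsilon=\frac1{16}$. The mean value theorem of Montgomery and Vaughan (1974) states that $\int_{-K}^K|\sum c_mm^{-it}|^2dt\ll\sum(K+m)|c_m|^2$. Here the right side is at most $\sum(K+m)m^{-5/4}e^{-2m/K}\ll K$.

(2) On $\sigma=\frac12+\alpha$, every zero has $|s-\rho|\ge\alpha$. By (Z2), $-\log|\zeta(s)|\le C\log(|t|+2)\log(1/\alpha)$ for $|t|\ge2$. For $|t|\le2$ the same bound holds by compactness. Now integrate.

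(3) By (Z3), choose $K'\in[K+1,K+3]$ such that $1/\zeta\ll K^{1/4}$ on the boundary of the rectangle $[\frac14,\frac34]\times[-K',K']$. On its left half this uses $|\zeta(s)|\gg|\zeta(1-s)|$, which follows from the functional equation. For $s=\frac12+\alpha+it$ with $|t|\le K$, integrate $1/(\zeta(w)(w-s))$ around the rectangle:

$$\frac1{\zeta(s)}=\sum_{|\gamma|<K'}\frac1{\zeta'(\rho)(s-\rho)}+O(K^{1/4}\log K).$$

The error term contributes $O(K^2)$ to $V(K,\alpha)$.

By (GH), each of these zeros has $|\zeta'(\rho)|\gg K^{-1/2}$. By (4), distinct ordinates then differ by $\gg K^{-5/6}$. For two such zeros,

$$\Big|\int_{\mathbb R}\frac{dt}{(s-\rho)\,\overline{(s-\rho')}}\Big|=\frac{2\pi}{|2\alpha+i(\gamma'-\gamma)|}.$$

Each row sum of this symmetric array is $\ll1/\alpha+K^{5/6}\log K\ll1/\alpha+K$. The squared $L^2(dt)$ norm of the sum over zeros is therefore $\ll(1/\alpha+K)J(K')\ll K(K+1/\alpha)$. ∎
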